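# Inferring Finite Automata When Both Movement and Observation Are Noisy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that explores its environment may misread what it sees, and it may also arrive somewhere it did not intend. Dean et al. (1995) showed how to learn a map under the first kind of error, given a distinguishing sequence, and were pessimistic about handling both. We determine, nearly exactly, how much movement error can be tolerated.

The environment is a strongly connected deterministic automaton of diameter at most $D$. The robot has no reset and is given a distinguishing sequence of length $L-1$. Each observation is drawn from an unknown distribution attached to the current state and is correct with probability at least $\alpha>1/2$. Each action independently slips with probability $\epsilon$, and an adversary then chooses the next state.

Fix $\alpha$, the output alphabet, and any $\kappa>0$. We learn the automaton exactly, with high probability and in polynomial time, whenever $\epsilon\le c/(L^{1+\kappa}+D)$, for a constant $c>0$. Rates up to $c/(L\log^2L+D)$ can be handled in quasipolynomial time, or with polynomially many actions and exponential computation. Conversely, a rate of order $1/L$, or of order $1/D$, can make identification impossible even with perfect observations. Thus the number of states affects these limits only through $L$ and $D$.

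**Keywords:** Automata inference, noisy transitions, noisy outputs, distinguishing sequences, map learning

## 1. Introduction

A robot's map can be viewed as a finite automaton. The states are places, the inputs are navigation routines, and the outputs are what the sensors report. Learning such a map is difficult because different places look alike, the sensors make mistakes, and the routines sometimes fail.

Dean, Angluin, Basye, Engelson, Kaelbling, Kokkevis and Maron (1995) overcame the first two difficulties. Their robot repeats a distinguishing sequence until it is walking around a cycle, finds the period of the cycle, and averages away the sensor noise. This depends on exact movement. If $m$ bounds the number of states, one localization executes the sequence more than $m^2$ times, and the analysis requires every step to succeed. The authors named the combination of movement and observation errors as future work, and doubted that a distinguishing sequence would suffice for efficient learning.

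The two errors interfere with each other. To average out sensor noise, the robot must collect many observations of one place. If movement is unreliable, only its noisy sensors can tell it that it has returned there. Moreover, at the error rates we consider, trials spoiled by a movement error can far outnumber the trials that end at any one place.

In this paper we show that the map can still be learned in polynomial time. Roughly speaking, it suffices that the robot can usually cross its environment once, and execute the distinguishing sequence $L^\kappa$ times, without a movement error. Here $L$ is about the length of the sequence and $\kappa>0$ is any constant. Apart from constants and the factor $L^\kappa$, both requirements are necessary in the worst case. For a random $n$-state automaton with binary outputs, the method learns the recurrent part without being given any sequence, and it tolerates an error rate of order $1/(\log n\,(\log\log n)^3)$.

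Our robot makes many short trials and afterwards sorts them into cells, so that most trials in a typical cell ended at the same place. The sorting proceeds in stages. Each stage compares observation strings by means of a semidefinite program, and reduces the bound on the number of places represented in a cell to its square root. The final cells then serve as a substitute for a reset.

## 2. Preliminaries

An automaton is a tuple $M=(Q,B,Y,\zeta,\gamma)$ with states $Q$, basic actions $B$, outputs $Y$, transition function $\zeta:Q\times B\to Q$, and output function $\gamma:Q\to Y$. We assume $|Y|\ge2$. We write $qu$ for the state reached from $q$ by the action sequence $u$, and $q\langle u\rangle$ for the $|u|+1$ outputs along the way.

A sequence $s$ is *distinguishing* if the *signature* $q\langle s\rangle$ determines $q$. The *diameter* is at most $D$ if every state can be reached from every other in at most $D$ actions. To *learn* $M$ is to output it up to a renaming of states.

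Except in Section 5, the robot is given $B$, $Y$, a nonempty distinguishing sequence $s$, a bound $m\ge|Q|$, and a bound $D\le m$ on the diameter. Fix $b_0\in B$, and put $h=b_0s$ and $L=|h|=|s|+1$. The outputs that follow the $L$ actions of $h$ from $q$ form the signature of $qb_0$. Hence:

$$\text{if the $L$ outputs following the actions of $h$ agree from $p$ and from $q$, then } ph=qh. \tag{1}$$

Learning is easy if, for some fixed state $r$, we can ask for $\gamma(ru)$ for any nonempty $u$. We perform a breadth-first search from $rb_0$ and name each state by its signature. Call this deterministic procedure SEARCH. It asks at most $J=(m|B|+1)L$ queries, each of length at most $D+L+1$. Since states are named by signatures, it returns the same description of $M$ for every $r$.

## 3. Uncertainty in movement and observation

The robot starts in an arbitrary state and cannot be reset. When it executes $b$ in state $q$, two things happen.

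- A fresh coin declares a *slip* with probability $\epsilon$. Without a slip, the new state is $\zeta(q,b)$. With a slip, an adversary chooses any state. The adversary knows $M$ and all states, actions and observations so far, but not the robot's private random choices.
- The robot receives a fresh observation from a distribution that depends only on the new state $q'$. This distribution is unknown and gives $\gamma(q')$ probability at least $\alpha=\frac12+\theta$. The robot knows $\theta>0$.

Slips are not announced. The adversary may choose the intended state, so the model includes every fixed transition kernel that gives $\zeta(q,b)$ probability at least $1-\epsilon$. For $\epsilon=0$ it is the model of Dean et al.

Put $W=L|Y|/\theta$.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\rho$ be an integer with $2\le\rho\le W$, and suppose that*

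$$\epsilon\le\frac{c_0\,\theta}{D+\theta^{-2}\rho L\log^2W}. \tag{2}$$

*Then $M$ can be learned with probability at least $1-\delta$, with running time and number of actions at most*
$$(mW)^{O(\log W/\log\rho)}\,\mathrm{poly}(|B|,\log(1/\delta)).$$

For fixed $0<\kappa\le1$, take $\rho=\lceil W^{\kappa/2}\rceil$. The time is then polynomial in $m$, $L$, $|B|$, $|Y|$, $1/\theta$ and $\log(1/\delta)$. If $\theta$ and $Y$ are also fixed, (2) holds whenever $\epsilon\le c/(L^{1+\kappa}+D)$ for a suitable constant $c$. Taking $\rho=2$ instead gives quasipolynomial time at rate $c/(L\log^2L+D)$.

**Theorem 2.** *If (2) holds with $\rho=2$, then $M$ can be learned with probability at least $1-\delta$ using exponential computation and a number of actions polynomial in $m$, $W$, $|B|$ and $\log(1/\delta)$.*

**Theorem 3.** *Let $n\ge4$ be a power of two and let $w=\log_2(8n)$. For each of*
$$(|s|,D)=(2n,\;w+2)\qquad\text{and}\qquad(|s|,D)=(w,\;2n+w+1)$$
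*there are two nonisomorphic automata of diameter at most $D$, with a common distinguishing sequence $s$, that no robot can tell apart at slip rate $2/n$. The observations are exact and the slips follow fixed kernels. The automata have fewer than $24n$ states, at most seven actions, and at most six outputs.*

So no general guarantee can go beyond order $1/L$, even for logarithmic diameter, or beyond order $1/D$, even for distinguishing sequences of logarithmic length.

## 4. Learning algorithms

We first describe a procedure, PARTITION, that sorts recorded trials according to where they ended. We then use it to learn the map, which proves Theorem 1. Theorems 2 and 3 are proved in Sections 4.3 and 4.4.

### 4.1. The localization procedure

Set
$$g=\lceil64\rho/\theta^2\rceil,\qquad k=4g\ell,\qquad d=kL,\qquad\Lambda=d|Y|,$$
where $\ell$ is the least positive integer for which $\rho^\ell\ge\Lambda^{12}$. Then $\ell=O(\log W/\log\rho)$ and $\Lambda=W^{O(1)}$.

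Let $H$ be the least positive integer with $\Lambda^{2^H-1}\ge\min(m,|Y|^L)$. For $1\le j\le H$ put
$$\nu_j=2^{H-j},\qquad K_j=\Lambda^{2\nu_j},\qquad t_j=\ell\nu_j .$$
We have $H\le\lceil\log_2(L+1)\rceil\le L$ and $\nu_1\le L$, so $t_j\le d$. Minimality of $H$ gives $\Lambda^{\nu_1}\le m\Lambda$. It follows that

$$\rho^{t_j}\ge K_j^6,\qquad \prod_jK_j\le C:=(m\Lambda)^4,\qquad \frac{2H}{\Lambda}\le\frac1{4g}\le\frac{\theta}{1000}. \tag{3}$$

The robot keeps a pool $U$ of nonempty sequences of length at most $D+L+1$. A *trial* consists of three steps.

1. Execute $h$, ignoring the observations.
2. For $j=1,\dots,H$, execute $h^k$ and record the $d$ observations. We call this *window* $j$.
3. Choose $u\in U$ uniformly at random, execute it, and record the last observation as the *result*.

The *position* of the trial is the state at the end of Step 2. A trial takes at most $L(1+Hk)+D+L+1$ actions. We choose $c_0$ so that (2) implies

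$$\epsilon\cdot(\text{maximum length of a trial})\le\theta/64. \tag{4}$$

#### 4.1.1. What one window reveals

Suppose for the moment that the map is known. Fix a window and drop the subscript $j$. For a window that starts at $p$ and has no slip, let $o_p\in Y^d$ be the string of true outputs and let $P_p$ be the distribution of the observed string. This is a product distribution.

Call $p$ and $q$ *far* if $o_p$ and $o_q$ differ in at least $k\nu=4tg$ places. For each unordered far pair, fix $4t$ disjoint *groups* of $g$ such places. For a group $I$ and a string $x\in Y^d$, let
$$v_{p,I}(x)=|\{i\in I:x_i=o_p(i)\}|.$$

Let $S\subseteq Q$ be a set of candidate starting states, and let $p\in S$. Relative to $S$, we say:

- $x$ *refutes* $p$ if, for some $q\in S$ far from $p$, at least $2t$ groups of the pair have $v_{p,I}(x)\le g/2$;
- $x$ is *typical* for $p$ if, for every $q\in S$ far from $p$, at least $3t$ groups of the pair have $v_{p,I}(x)\ge(1+\theta)g/2$.

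A string that is typical for $p$ does not refute $p$. Define
$$\mathrm{next}(S,x)=\{ph^k:\ p\in S\text{ is not refuted by }x\}.$$

**Lemma 1.** *Let $|S|\le K/\Lambda$.*

(a) *For every string $x$, $|\mathrm{next}(S,x)|\le\Lambda^{\nu-1}$.*

(b) *For $p\in S$, a string drawn from $P_p$ is typical for $p$ with probability at least $1-K^{-5}$.*

*Proof.* (a) On each group of a far pair, $v_{p,I}(x)+v_{q,I}(x)\le g$. So $x$ refutes at least one member of every far pair in $S$.

Fix an unrefuted $p$, if there is one. For any unrefuted $q$, the strings $o_p$ and $o_q$ differ in fewer than $k\nu$ places. Hence they differ in at most $\nu-1$ places during one of the $k$ executions of $h$. If $\nu=1$, then $qh^k=ph^k$ by (1).

If $\nu>1$, describe $q$ by a list of $\nu-1$ pairs $(i,o_q(i))$, with repetition allowed, that lie in this execution and include all its differences from $o_p$. The list identifies the execution and all outputs of $o_q$ during it. By (1), it determines $qh^k$. There are at most $(d|Y|)^{\nu-1}=\Lambda^{\nu-1}$ lists.

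(b) By Hoeffding's inequality, a given group has $v_{p,I}<(1+\theta)g/2$ with probability at most $e^{-\theta^2g/2}\le1/(16\rho)$. The groups of one pair are independent. So more than $t$ of them fail with probability at most $2^{4t}(16\rho)^{-t}=\rho^{-t}\le K^{-6}$. Sum over $q\in S$. □

The set $Qh=\{qh:q\in Q\}$ has at most $\min(m,|Y|^L)\le K_1/\Lambda$ elements, by (1). The bound in (a) equals $K_{j+1}/\Lambda$ for $j<H$, and equals $1$ for $j=H$. Thus a robot with a map could start from $Qh$, apply $\mathrm{next}$ once per window, and finish with at most one candidate.

Part (a) holds for every string, including those produced by slips. This will let us use corrupted trials without recognizing them.

#### 4.1.2. Comparing windows without a map

For $x,x'\in Y^d$ we define a vector $z(x,x')$ of dimension $F=\binom dt|Y|^t$. It has one coordinate for each choice of places $i_1<\dots<i_t$ and outputs $y_1,\dots,y_t$, with value
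$$\prod_{a=1}^t\big(\mathbf 1[x_{i_a}=y_a]-\mathbf 1[x'_{i_a}=y_a]\big).$$
For a positive semidefinite $F\times F$ matrix $A$, write $A(x,x')=z(x,x')^{\mathsf T}A\,z(x,x')$. This is nonnegative and symmetric in $x$ and $x'$.

**Lemma 2.** (a) *If $X$ and $X'$ are drawn independently from $P_p$, then $\mathbb E\,A(X,X')\le\operatorname{tr}A$.*

(b) *If $|S|\le K/\Lambda$, there is $A^*\succeq0$ with $\operatorname{tr}A^*\le K^{-4}$ such that $A^*(x,x')\ge1$ whenever $x$ is typical for some $p\in S$ that $x'$ refutes.*

*Proof.* (a) Let $\Delta_i\in\mathbb R^Y$ be the difference of the indicator vectors of $X_i$ and $X'_i$. These vectors are independent and have mean zero. For a unit vector $f\in\mathbb R^Y$,
$$\mathbb E(f\cdot\Delta_i)^2=2\operatorname{Var}f(X_i)\le\tfrac12(\max f-\min f)^2\le1.$$
The matrix $\mathbb E\,zz^{\mathsf T}$ is therefore block diagonal, with one block $\bigotimes_a\mathbb E\,\Delta_{i_a}\Delta_{i_a}^{\mathsf T}$ for each set of places. Every block has norm at most $1$. Hence $\operatorname{tr}(A\,\mathbb E\,zz^{\mathsf T})\le\operatorname{tr}A$.

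(b) Take an ordered far pair $(p,q)$ in $S$ and a set $\mathcal I$ of $t$ of its groups. The groups are disjoint, so expanding the product gives
$$\prod_{I\in\mathcal I}\big(v_{p,I}(x)-v_{p,I}(x')\big)=a\cdot z(x,x'),$$
where $a$ is a zero-one vector with $g^t$ ones. Let $A^*$ be the sum of $(\theta g/2)^{-2t}aa^{\mathsf T}$ over all these choices. Then
$$\operatorname{tr}A^*\le K^2\,2^{4t}\Big(\frac4{\theta^2g}\Big)^t\le K^2\rho^{-t}\le K^{-4}.$$

Suppose $x$ is typical for $p$, and $x'$ refutes $p$ by way of $q$. Among the $4t$ groups of this pair, at least $3t$ have $v_{p,I}(x)\ge(1+\theta)g/2$ and at least $2t$ have $v_{p,I}(x')\le g/2$. So some $t$ groups have both properties. The corresponding term contributes at least $1$ to $A^*(x,x')$. □

The robot cannot construct $A^*$, which depends on the map. It can, however, find a matrix that does nearly as well on its data. Let $G$ be a nonempty set of trials, and let $x_\tau$ be the string of trial $\tau$ in the present window. Define

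$$\Phi(A)=\frac1{|G|^2}\sum_{\tau,\tau'\in G}\min\{1,A(x_\tau,x_{\tau'})\}\;-\;K^2\operatorname{tr}A .$$

This function is concave, and its maximum over $A\succeq0$ is attained with trace at most $1$. The ellipsoid method finds $A\succeq0$ within $K^{-2}/2$ of the maximum in time polynomial in $|G|$, $F$ and $\log K$ (Grötschel et al., 1988).

Round the entries symmetrically to multiples of $\beta=1/(4K^4F^2)$, and add $F\beta$ times the identity. The new matrix dominates the old one in the semidefinite order, and its trace is larger by at most $2F^2\beta=K^{-4}/2$. It is therefore within $K^{-2}$ of the maximum. We call it the *comparison matrix* of $G$. Two strings are *linked* by $A$ if $A(x,x')<1/2$.

**Lemma 3.** *Let $A$ be the comparison matrix of any nonempty set $G$ of trials.*

(a) *We have $\operatorname{tr}A\le2K^{-2}$. Two fresh independent draws from any $P_p$ are unlinked with probability at most $4K^{-2}$.*

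(b) *Let $|S|\le K/\Lambda$. At most $4K^{-2}|G|^2$ ordered pairs $(\tau,\tau')$ in $G$ are linked although $x_\tau$ is typical for some $p\in S$ that $x_{\tau'}$ refutes.*

*Proof.* Since $\Phi(0)=0$, we have $1-K^2\operatorname{tr}A\ge\Phi(A)\ge-K^{-2}$. This bounds the trace. The rest of (a) follows from Lemma 2(a) and Markov's inequality.

For (b), let $f$ be the fraction of such pairs, and replace $A$ by $A+A^*$. No term of the sum in $\Phi$ decreases. Each such pair gains at least $1/2$, and the penalty grows by at most $K^{-2}$. Since $A$ is within $K^{-2}$ of the maximum, $f/2-K^{-2}\le K^{-2}$. □

#### 4.1.3. The PARTITION algorithm

The input is a *batch* of $T$ consecutive trials. No further actions are executed.

1. Form one cell of level $0$, containing all the trials.
2. For $j=1,\dots,H$, and for each nonempty cell $G$ of level $j-1$:

   (a) Compute the comparison matrix of $G$ for window $j$.

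   (b) Draw $K_j$ *anchors* independently and uniformly from $G$. Create a cell of level $j$ for each.

   (c) Put each trial of $G$ in the cell of the first anchor to which it is linked in window $j$. Discard the trial if there is no such anchor.
3. Return the cells of level $H$. There are at most $C$ of them.

#### 4.1.4. Required number of trials

The trials are dependent, and the cells are computed from the same data we use to analyze them. We handle both problems by requiring concentration for every cell that could possibly arise.

Call a matrix *admissible* for a window if it is positive semidefinite, has trace at most $2K^{-2}$, and has entries that are multiples of $\beta$. A *rule of level $j$* specifies, for each of the first $j$ windows, an admissible matrix, a list of anchor strings of the prescribed length, and an index into that list. A trial *satisfies* the rule if, in each of these windows, the indexed anchor is the first one linked to its string. Every cell is the set of trials satisfying some rule, and the number of rules does not depend on $T$.

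A trial is *$(j,p)$-clean* if its window $j$ starts at $p$ and contains no slip. Put $\xi=\theta/(1000HC|U|)$. A batch is *regular* if it meets the following three conditions.

**(R1)** At most $(\theta/64+\xi)T$ trials contain a slip.

**(R2)** Take any window $j$, rule of level $j-1$, and state $p$. Over the $(j,p)$-clean trials that satisfy the rule,
$$\sum_\tau\big(\psi(x_\tau)-\mathbb E_{P_p}\psi\big)\le\xi T,$$
where $x_\tau$ is the string in window $j$ and $\psi$ is any of the following functions:

- the indicator of not being typical for $p$, relative to any $S$ containing $p$;
- the indicator of not being linked to $x'$, for any admissible matrix and any string $x'$;
- the function $x\mapsto\Pr_{X\sim P_p}[X\text{ is not linked to }x]$, for any admissible matrix.

**(R3)** Take any rule of level $H$, state $r$, and $u\in U$. Suppose $N$ trials satisfy the rule, and $N'$ of these have a position other than $r$. Among the trials that satisfy the rule and execute $u$, the number with result $\gamma(ru)$ minus the number with another result is at least
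$$(\theta N-2N')/|U|-\xi T.$$

Each inequality says that a sum of $T$ terms, one per trial and each of absolute value at most $3$, is at most $\xi T$. We check that each term has nonpositive mean given the earlier trials.

For (R1) this is (4). For (R2), condition on the history up to the start of window $j$ and on the absence of slips in that window. This determines whether the trial is counted, and if it is, its string has distribution $P_p$.

For (R3), condition on the history through Step 2, and suppose the rule is satisfied. If the position is $r$ and $u$ is executed, the result is $\gamma(ru)$ with probability at least $\alpha-\theta/64\ge(1+\theta)/2$. So the trial's expected contribution to the difference is at least $\theta/|U|$. From any other position it is at least $-1/|U|\ge(\theta-2)/|U|$.

By Azuma's inequality, each inequality fails with probability at most $e^{-\xi^2T/18}$. Let $F_{\max}$ be the largest dimension $F$ over the windows. The logarithm of the number of inequalities is polynomial in $F_{\max}$, $m$, $\Lambda$ and $\log|U|$. Hence, for a suitable

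$$T=\mathrm{poly}\big(F_{\max},m,\Lambda,|U|,\log(1/\delta')\big), \tag{5}$$

the batch is regular with probability at least $1-\delta'$, whatever happened before it.

#### 4.1.5. Justification

Call a final cell *faithful* if there is a state $r$ such that, for every $u\in U$, a strict majority of the cell's trials that execute $u$ have result $\gamma(ru)$.

**Lemma 4.** *Fix a regular batch. Run PARTITION and choose a trial of the batch uniformly at random. With probability at least $3/4$, this trial lies in a faithful cell.*

*Proof.* For the analysis only, attach a set of states to each cell. The cell of level $0$ receives $Qh$. If a cell has set $S$, its child with anchor string $x'$ receives $\mathrm{next}(S,x')$. By Lemma 1(a), whatever the anchors are, the sets of level $j-1$ have at most $K_j/\Lambda$ elements and the final sets have at most one.

Say that a trial is *tracked at level $j$* if it contains no slip, belongs to a cell of level $j$, and its state after window $j$ is in that cell's set. For $j=0$ we use the state after Step 1, so every trial without a slip is tracked at level $0$.

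Fix the cells of level $j-1$. Consider one of them, $G$, with set $S$, and write $K=K_j$. Let $G_p$ consist of the $(j,p)$-clean trials in $G$. A tracked trial of $G$ lies in $G_p$ for some $p\in S$. We bound the expected number of such trials that suffer each of four failures.

*(i) Its string is not typical for $p$.* By Lemma 1(b) and (R2), there are at most $K^{-5}|G|+K\xi T$ such trials.

*(ii) No anchor lies in $G_p$.* Since $y(1-y)^K\le1/K$ on $[0,1]$, the expected number is at most
$$\sum_{p\in S}|G_p|\big(1-|G_p|/|G|\big)^K\le|S||G|/K\le|G|/\Lambda.$$

*(iii) Some anchor in $G_p$ is not linked to it.* Apply (R2) to the second kind of function, once for each string of $G_p$, and then to the third kind. With Lemma 3(a), this shows that $G_p$ has at most
$$4K^{-2}|G_p|^2+2\xi T|G_p|$$
unlinked ordered pairs. Each trial is an anchor with probability at most $K/|G|$. Summing over $p$, the expected number of failures is at most $4|G|/K+2K\xi T$.

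*(iv) Its string is typical for $p$ and is linked to an anchor that refutes $p$.* By Lemma 3(b), the expected number is at most $4|G|/K$.

A tracked trial that avoids these failures is linked to some anchor, and the first such anchor does not refute $p$. Its state $ph^k$ is therefore in the set of its new cell, so it remains tracked.

Since $K\ge\Lambda^2$ and $\Lambda\ge9$, the four bounds total at most $2|G|/\Lambda+3K\xi T$. The number of cells of level $j-1$, multiplied by $K_j$, is at most $C$. Sum over cells and levels, and use (R1) and (3). The expected fraction of trials not tracked at level $H$ is at most
$$\frac\theta{64}+\xi+\frac{2H}\Lambda+3HC\xi\le\frac\theta{32}.$$

Call a final cell *small* if it has fewer than $T/(10C)$ trials, and *mixed* if more than a fraction $\theta/4$ of its trials are untracked. Small cells contain at most $T/10$ trials. The trials that are discarded or lie in mixed cells number at most $4/\theta$ times the untracked trials, hence at most $T/8$ in expectation. So with probability at least $1-\frac1{10}-\frac18>\frac34$, the chosen trial lies in a cell that is neither small nor mixed.

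All tracked trials of such a cell have the same position $r$. Thus $N'\le\theta N/4$ in (R3), and for every $u\in U$ the margin is at least
$$\frac{\theta T}{20C|U|}-\xi T>0.$$
The cell is faithful. □

### 4.2. The map learning procedure

A faithful cell answers all queries in the pool as if the robot had a reset to one state. That state can differ from cell to cell, and it need not recur in later batches. We therefore restart SEARCH each time and carry only the pool forward.

#### 4.2.1. The SURVEY algorithm

Put $E=mJ+1$, $\delta'=\delta/(2E)$, and $R=\lceil8\ln(1/\delta')\rceil$. Start with $U=\{b_0\}$, and repeat the following at most $E$ times.

1. Execute a batch of trials, with $T$ as in (5).
2. Produce $R$ independent *ballots*. For each ballot, run PARTITION with fresh anchors and choose a random trial. Run SEARCH, answering each query in $U$ by its majority result in that trial's cell.

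   (a) If SEARCH finishes, the ballot votes for its output.

   (b) If SEARCH asks for a sequence outside $U$, the ballot stops and *requests* that sequence.

   (c) The ballot is void if the trial was discarded, a required majority does not exist, or SEARCH would exceed its limits on the number or length of queries.
3. If more than $R/2$ ballots vote for the same map, return it. Otherwise add all requested sequences to $U$.

#### 4.2.2. Correctness and required number of steps

*Proof of Theorem 1.* Given a regular batch, Lemma 4 and Hoeffding's inequality show that more than half of the ballots use faithful cells, except with probability $e^{-R/8}\le\delta'$. So with probability at least $1-\delta$ this happens in every round. Assume that it does.

A ballot that uses a faithful cell follows the noiseless run of SEARCH from some state $r$. It either votes for $M$ or requests a sequence that this run asks for and $U$ lacks. In particular, no incorrect map receives a majority.

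Let $U^*$ be the set of all queries made by noiseless runs of SEARCH, over all $r\in Q$. Then $|U^*|\le mJ$. In a round that returns nothing, some ballot with a faithful cell makes a request, so $U$ gains a new member of $U^*$. Hence $M$ is returned within $E$ rounds.

The pool never has more than $1+ER$ members. By (5), the number of actions and the running time are polynomial in $F_{\max}$, $m$, $\Lambda$, $J$ and $\log(1/\delta)$. Finally,
$$F_{\max}\le\Lambda^{t_1}\le(m\Lambda)^\ell=(mW)^{O(\log W/\log\rho)}.\qquad\square$$

### 4.3. Trading computation for steps

When $\rho=2$, the batches above have quasipolynomial size. A robot that can afford to enumerate maps needs fewer trials, because each candidate map can do its own localization.

*Proof of Theorem 2.* Let $\mathcal M$ be the set of automata, up to isomorphism, with at most $m$ states, diameter at most $D$, and distinguishing sequence $s$. Then $\ln|\mathcal M|=O(m|B|\log m+m\log|Y|)$. The robot maintains a distribution $\mu$ on $\mathcal M$, initially uniform.

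After Steps 1 and 2 of a trial, each $M'\in\mathcal M$ guesses the position by iterating its own version of $\mathrm{next}$. It guesses arbitrarily if no candidate remains. It then produces a *transcript*: the queries and answers of SEARCH, run in $M'$ from that guess.

SEARCH is deterministic and its answers determine its output. So for $M'\ne M''$ there is a first index $i(M',M'')\le J$ at which their transcripts have the same query and different answers.

Replace Step 3 by the following. Draw $M''$ from $\mu$ and $i$ uniformly from $\{1,\dots,J\}$. Execute query $i$ of the transcript of $M''$, if it exists, and let $y$ be the result. Each $M'\neq M''$ with $i(M',M'')=i$ receives the score
$$\mathbf 1[y\text{ is the answer of }M']-\mathbf 1[y\text{ is the answer of }M''].$$
All other candidates receive $0$.

Given the history through Step 2, the distribution of $y$ depends only on the sequence executed. The expected score of $M'$ is therefore $J^{-1}\sum_{M''}\mu(M'')\,a(M',M'')$ for an antisymmetric function $a$. Consequently the $\mu$-average of the expected scores is zero.

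By Lemma 1, (3) and (4), the probability that the true map guesses wrongly or that the query slips is at most $\theta/2$. Its answer is thus observed with probability at least $\alpha-\theta/2$. Given the earlier trials, $\mathbb E\,a(M,M'')\ge\theta$ for every $M''\ne M$. So the expected score of $M$ is at least $\theta(1-\mu(M))/J$.

Update $\mu$ by exponential weights. For any $T$ rounds of scores in $[-1,1]$, this rule ensures that no candidate's total exceeds the sum of the $\mu$-average scores by more than $\sqrt{2T\ln|\mathcal M|}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Writing $\mu_\tau$ for the distribution in trial $\tau$ and taking expectations,
$$\frac1T\sum_{\tau=1}^T\mathbb E\,[1-\mu_\tau(M)]\le\frac J\theta\sqrt{\frac{2\ln|\mathcal M|}T}.$$

For $T\ge32J^2\theta^{-2}\ln|\mathcal M|$, the candidate $M''$ drawn in a uniformly chosen trial equals $M$ with probability at least $3/4$. This holds whatever preceded the run. The majority of $O(\log(1/\delta))$ runs is therefore correct with probability at least $1-\delta$. □

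### 4.4. Can the slip rate be higher?

We now show that slips can conceal the difference between two maps completely. Both constructions use a ring of four parallel tracks on which slips cause a slow rotation.

*Proof of Theorem 3.* The ring has states $(x,j)$ with $x\in\mathbb Z_4$ and $j\in\mathbb Z_{2n}$. Action $a$ takes $(x,j)$ to $(x,j+1)$. With probability $\epsilon_n$ it slips to $(x+1,j+1)$ instead, where
$$\frac{\epsilon_n}{1-\epsilon_n}=\tan\frac\pi{2n}\le\frac2n .$$
All other transitions are exact.

For a real vector $f$ indexed by states, put $\hat f(j)=\sum_x\mathrm i^xf(x,j)$, where $\mathrm i^2=-1$. Call $f$ *balanced* if $\hat f(j)$ is a real multiple of $e^{\mathrm i\pi j/(2n)}$ for every $j$. This condition is well defined modulo $2n$.

On the ring, action $a$ advances $j$ and multiplies $\hat f$ by $1-\epsilon_n+\mathrm i\epsilon_n$, whose argument is $\pi/(2n)$. So it preserves balance. Every balanced vector satisfies

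$$f(1,0)=f(3,0),\qquad f(0,n)=f(2,n). \tag{6}$$

In each construction, two automata $M_0$ and $M_1$ share their states and starting state and differ only in an action $c$ that $s$ does not use. An isomorphism would preserve signatures and so be the identity. Hence they are not isomorphic.

Fix a sequence of actions and observations. Let $f_0(q)$ and $f_1(q)$ be the probabilities, in the two environments, that these actions produce these observations and end at $q$. It suffices to show that $f_0$ and $f_1$ always have the same sum. Every transcript of an adaptive robot is then equally likely in both.

*Small diameter.* Give the four states in (6) four different outputs, called markers. Give all other ring states a blank output. Make the ring states the leaves of a complete binary tree of depth $w$, whose internal nodes have a sixth output. The robot starts at the root.

At an internal node, actions $b$ and $c$ lead to the two children. Action $a$ leads to a ring state, with different nodes leading to different ring states. From any ring state, $b$ leads to the root, and $c$ leads to $(0,0)$ in $M_0$ and to $(2,0)$ in $M_1$.

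The diameter is at most $w+2$. Each track carries exactly one marker, so $a^{2n}$ is distinguishing.

Let $V$ be the space of balanced vectors that are supported on the ring and satisfy $f(x+2,j)=-f(x,j)$. These vectors sum to zero, and by (6) they vanish on the markers. So restricting to the states with a given output maps $V$ into $V$. Action $a$ also maps $V$ into $V$, while $b$ and both versions of $c$ map it to zero.

On any vector, the two versions of $c$ differ by a multiple of $\mathbf 1_{(0,0)}-\mathbf 1_{(2,0)}$, which lies in $V$. By induction, $f_0-f_1\in V$ at all times, so the sums agree.

*Short distinguishing sequence.* Give every ring state the blank output. Add one state for each binary string of length at most $w$. A nonempty string outputs its first bit. The empty string has a fourth output and is the starting state. The actions are as follows.

- Action $a$ acts on the ring as above and fixes every string.
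- Action $b$ maps the ring bijectively to the strings of length $w$, deletes the first bit of a nonempty string, and fixes the empty string.
- Four further actions take every state to $(0,0)$, $(2,0)$, $(1,n)$ and $(3,n)$, respectively.
- Action $c$ takes $(0,n)$ and $(2,n)$ to the strings $0$ and $1$ in $M_0$, and to $1$ and $0$ in $M_1$. It takes all other states to the empty string.

The sequence $b^w$ is distinguishing, and the diameter is at most $2n+w+1$.

We claim that $f_0$ and $f_1$ are always equal and balanced. The four entry actions produce balanced vectors, $a$ preserves balance, and $b$ and $c$ empty the ring. An observation keeps the whole ring or removes it. Finally, (6) gives $f_0(0,n)=f_0(2,n)$, so the two versions of $c$ have the same effect. The claim follows by induction. □

## 5. Random environments

The proof of Theorem 1 used the distinguishing sequence and strong connectivity only to obtain two things:

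- a sequence $h$ with property (1);
- an efficient deterministic procedure SEARCH whose output does not depend on its root.

Whenever these are available and (4) holds, SURVEY returns the output of SEARCH. We apply this to random automata.

The *core* of an automaton is the strongly connected component reachable from every state, if there is one. Its *reduced form* is obtained by merging states that no action sequence distinguishes.

**Theorem 4.** *Fix $\theta>0$, an action set with $|B|\ge2$, and $Y=\{0,1\}$. Choose $\zeta$ and $\gamma$ independently and uniformly at random on $n$ states. There are a constant $c>0$ and a polynomial-time algorithm, given $n$ but no distinguishing sequence, that outputs the reduced form of the core with probability $1-o(1)$ whenever*
$$\epsilon\le\frac c{\log n\,(\log\log n)^3}.$$
*The observation distributions and the adversary may depend on the automaton.*

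*Proof.* We use three known facts, each of which holds with probability $1-o(1)$.

- The core exists (Grusho, 1973).
- All finite distances between states are $O(\log n)$ (Trakhtenbrot & Barzdin, 1973; Addario-Berry et al., 2020).
- Any two distinguishable states are distinguished by a sequence of length $O(\log n)$ (Trakhtenbrot & Barzdin, 1973; Freund et al., 1997).

Let $D_0=O(\log n)$ bound both lengths. Let SEARCH ask all nonempty queries of length at most $2D_0+2$, of which there are polynomially many. It names each state by its outputs on all sequences of length at most $D_0$. This determines the reduced automaton reachable from $rb_0$. SEARCH returns the core of that automaton, which is the reduced core of $M$ for every $r$.

Choose $h$ uniformly among the sequences of length $L=16\lceil\log_2n\rceil$. To verify (1), fix a starting state and expose the actions and transitions along its walk. A *collision* is a newly exposed transition into a state already visited. Two collisions occur with probability at most $L^4/n^2$.

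Just after the first collision, each visited state has exactly one exposed transition. So the next $L/2$ steps all follow exposed transitions with probability at most $2^{-L/2}$. Once the walk leaves them, it meets only new states unless there is a second collision. Thus, with probability $1-o(1)$, the walk from every state enters at least $L/2$ distinct states.

Fix such $\zeta$ and $h$, and suppose $ph\ne qh$. The two walks occupy different states after each action. These pairs of states form a graph with at least $L/2$ nonisolated vertices, which contains a forest with at least $L/4$ edges. The random outputs agree across all these edges with probability at most $2^{-L/4}\le n^{-4}$. A union bound over $p$ and $q$ proves (1).

Run SURVEY with $m=n$, $\delta=1/n$ and $\rho=\lceil\log_2L\rceil$. Then $g=O(\log L)$, $\ell=O(\log L/\log\log L)$ and $\log\Lambda=\Theta(\log L)$. A trial has length $O(L\log^3L)$, so (4) holds for small $c$.

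It remains to bound the dimension. We have
$$F\le(2ed/t)^t=(8egL/\nu)^{\ell\nu}.$$
The right side increases with $\nu$ for $\nu\le L$, and $\nu\le1+\log n/\log\Lambda=\Theta(L/\log L)$. Hence
$$\log F_{\max}=O\Big(\frac{\log L}{\log\log L}\cdot\frac L{\log L}\cdot\log\log L\Big)=O(\log n).$$
The running time is therefore polynomial in $n$. □

## 6. Related work

The closest work is that of Dean et al. (1995), from which we take the observation model and the identification of states by signatures. The use of localization in place of a reset goes back to Rivest and Schapire (1993). Ron and Rubinfeld (1997) learn automata of small cover time from noisy outputs, with exact movement. Basye, Dean and Kaelbling (1995) and Basye, Dean and Vitter (1997) allow movement errors under additional assumptions, such as unambiguous outputs or recognizable landmarks. We know of no earlier algorithm for arbitrary automata with a given distinguishing sequence and noisy outputs whose tolerable slip rate avoids an inverse-polynomial dependence on the number of states.

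Related questions arise in reinforcement learning. Jin et al. (2020) give an efficient algorithm for episodic environments with deterministic transitions and separated observation distributions. Levine et al. (2025) learn from a single trajectory by looping, again with deterministic controlled dynamics. Efroni et al. (2022) allow transition errors at rate $1/(4\cdot\text{states}\cdot\text{horizon})$, assuming resets and observations that determine the controlled state. Golowich et al. (2022) and Liu et al. (2022) allow general transitions in episodic environments. They require quantitative linear independence of the observation distributions, and obtain quasipolynomial time and polynomial sample size, respectively.

Several ingredients come from work on mixtures. The trade-off between the degree of a moment and the separation it can detect is due to Hopkins and Li (2018), Kothari et al. (2018), and Diakonikolas et al. (2018). Liu and Li (2022) and Diakonikolas et al. (2022) apply such moments to differences of pairs of samples. Lemma 2 is a discrete version of these ideas, and our anchors resemble the pivots of Ailon et al. (2008).

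Applied once to all the states, the moment argument would need a number of repetitions of $h$ that grows with $\log m$. Lemma 1(a) removes this dependence by using the structure of the automaton. Lemmas 3 and 4 allow the clustering to be iterated on dependent, adversarially corrupted trials. The pairwise comparisons in Section 4.3 follow the COMPARE procedure of Dean et al., combined with the self-play idea used for dueling bandits by Dudík et al. (2015).

## 7. Conclusions

A distinguishing sequence suffices for efficient map learning when both movement and observation are noisy, at nearly the highest slip rate for which identification can be guaranteed. For fixed sensor reliability and output alphabet, the rate $c/(L^{1+\kappa}+D)$ can be handled in polynomial time, while rates of order $1/L$ or $1/D$ can defeat every robot. When $D\ge L^{1+\kappa}$, our rate is of order $1/D$, which matches the limit in Theorem 3 up to a constant factor.

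Two gaps remain. We do not know whether the factor $\log^2L$ in Theorem 2 is necessary, or whether that rate can always be reached in polynomial time. The degree of our polynomial is also large and grows like $1/\kappa$, so a practical version would need a cheaper way to compare windows.
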